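# The Order of Premium Rates and the Value of Dividends in Piecewise-Deterministic Compound Poisson Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how expected discounted dividends change when the premium rates below a fixed dividend level are reassigned to different surplus levels, with the payout rate held fixed. Under a barrier strategy, and for every claim distribution, a schedule that decreases with the surplus is never better than its mirror image. The two nevertheless have the same value at zero surplus and the same ruin time distribution from the barrier. At zero surplus, the symmetric hump is the worst order for all schedules and barriers if and only if the discount rate plus the tail of the jump measure is log-convex. For exponential claims we find the best and worst orders at zero surplus and at or above the barrier; at zero the optimum may only be approached. For these claims, the ranking at or above the dividend level also holds under threshold strategies, and the opposite ranking holds at zero surplus when the ceiling on the dividend rate is low enough.

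## 1 Introduction

Since de Finetti (1957), an insurance portfolio has often been valued by the expected discounted dividends that it pays before ruin. If the dividend rate has a ceiling (the restricted scheme), the standard candidate for optimality is a threshold strategy; see Gerber and Shiu (2006). Without a ceiling (the unrestricted scheme) it is a barrier strategy. For a constant premium rate, Loeffen and Renaud (2010) proved that a barrier is optimal when the claim tail is log-convex.

In a piecewise-deterministic compound Poisson (PDCP) model, the premium rate is a function $g$ of the surplus. Feng, Volkmer, Zhang and Zhu (2011) gave conditions on $g$ under which threshold and barrier strategies are optimal for exponential claims; see also Marciniak and Palmowski (2016). Besides the constant and the increasing linear premium, Feng et al. introduced a *regressive* model, in which the rate is highest when the surplus is lowest.

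These works take $g$ as given. Constantinescu et al. (2021) compare different premium functions through the asymptotics of ruin probabilities. The regressive model raises another question, which I have not found in the literature. Given the rates to be charged below the dividend level, is it right to charge the highest ones nearest to ruin? Which order is best, and which is worst? Two orderings of the same rates cross each other, so the usual pathwise comparison does not apply.

The contributions are as follows. The dividend level $b$ and the payout rate are held fixed.

1. For a barrier strategy and arbitrary claims, a regressive schedule is dominated by its mirror image at every initial surplus (Theorem 2.2).

2. For a barrier strategy started at zero, the symmetric hump is always the worst order exactly when $\delta+\lambda\bar Q$ is log-convex (Theorem 2.4). Here $\delta$ is the discount rate, $\lambda$ the claim rate and $\bar Q$ the claim tail.

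3. For a barrier strategy and exponential claims, the extremes are given by the following table (Theorems 2.4, 2.5 and 2.7).

   | Initial surplus | Worst order | Best order |
   |---|---|---|
   | $x=0$ | symmetric hump | symmetric valley, its floor possibly averaged in the limit |
   | $x\ge b$ | regressive (decreasing) | progressive (increasing) |

4. For exponential claims, the second row also holds for threshold strategies. Under an explicit low ceiling, however, the regressive order maximizes the optimal restricted value at zero (Theorems 3.1 and 3.2).

The closest earlier results concern exit problems. The Volterra series used below is that of Harrison and Resnick (1976); see Czarna et al. (2019) for the discounted theory. The equalities in Theorem 2.2(i) reflect the duality of Siegmund (1976) and Asmussen and Petersen (1988). For exponential claims without discounting or dividends, an ordering of ruin probabilities can be read from the classical explicit formula (Asmussen and Albrecher, 2010).

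The proof of Theorem 2.4 uses polarization, following Baernstein and Taylor (1976). That method was applied to multiple integrals by Burchard and Schmuckenschläger (2001) and to unions of balls by Peres and Sousi (2012). It is combined here with the positive expansion familiar from the first inequality of Griffiths (1967).

Sections 2 and 3 treat the unrestricted and restricted schemes. Section 4 gives examples and Section 5 concludes. Two technical lemmas and one proof are deferred to the Appendix. Throughout, $I_A$ is the indicator and $|A|$ the Lebesgue measure of a set $A$.

### 1.1 Problem Formulation

The controlled surplus is
$$X_t=x+\int_0^t g(X_s)\,ds-\sum_{i=1}^{N_t}Y_i-D_t .$$
Here $N$ is a Poisson process with rate $\lambda>0$. The claims $Y_i>0$ are i.i.d. copies of $Y$, independent of $N$, with distribution function $Q=1-\bar Q$. The *schedule* $g$ is a Borel function on $[0,\infty)$ with $\inf g>0$ and at most linear growth. Put
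$$w=1/g,\qquad T(x)=\int_0^x w(s)\,ds,\qquad \beta=\lambda+\delta,\qquad k=\delta+\lambda\bar Q,$$
where $\delta>0$. In the absence of claims and dividends, the surplus climbs from $0$ to $x$ in time $T(x)$.

The dividend process $D$ is adapted, nondecreasing and right-continuous, and may not cause ruin. Its value is $E_x\int_{[0,\tau)}e^{-\delta t}dD_t$, where $\tau=\inf\{t:X_t<0\}$. Let $V(x;g)$ be the supremum of these values. Let $V_R(x;g)$ be the supremum over strategies paying at a rate in $[0,u_0]$, where $0<u_0<\inf g$.

Fix $b>0$. The *barrier strategy* pays any initial excess over $b$ and then pays at rate $p=g(b)$ while $X=b$. Its value is $J(x;g)$. The *threshold strategy* pays at rate $u_0$ while $X\ge b$. Its value is $J_R(x;g)$.

Let $\mathcal R(g)$ be the set of schedules that equal $g$ on $[b,\infty)$ and are equimeasurable with $g$ on $(0,b)$. Schedules differing only on a null subset of $[0,b)$ are identified. During a claim-free climb from $0$ to $b$, all members of $\mathcal R(g)$ charge the same rates for the same lengths of time. They also have the same payout rate $p$. Five members will be used:

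- the *mirror image* $\tilde g(x)=g(b-x)$, $0<x<b$;
- the *regressive* order $g^\downarrow$ and the *progressive* order $g^\uparrow$, which are respectively nonincreasing and nondecreasing on $(0,b)$;
- the *hump* $g^\cap$ and the *valley* $g^\cup$, which are symmetric about $b/2$ and respectively nondecreasing and nonincreasing on $(0,b/2)$.

We use two standard facts (Lieb and Loss, 2001, Theorems 3.4 and 3.5). Among rearrangements, the integral of a product is largest when the factors are similarly ordered and smallest when they are oppositely ordered (the Hardy–Littlewood inequality). Symmetric decreasing rearrangement does not increase $L^1$ distances.

## 2 Unrestricted Payment Scheme

For $0\le y\le x\le b$ define
$$R(y,x)=\sum_{n\ge0}\int_{y<x_1<\dots<x_n<x}\ \prod_{i=0}^n k(\ell_i)\prod_{i=1}^n w(x_i)\,dx_1\cdots dx_n, \tag{2.1}$$
where $x_0=y$, $x_{n+1}=x$ and $\ell_i=x_{i+1}-x_i$. The term $n=0$ is $k(x-y)$, and the $n$th term is at most $\beta^{n+1}T(b)^n/n!$. Set
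$$r(x)=R(0,x),\qquad \psi(x)=1+\int_0^x r(s)w(s)\,ds,\qquad \chi(x)=1+\int_0^x w(s)R(s,x)\,ds .$$

We write $\Lambda[w]=r(b)$ to show the dependence on $w$. The functional $\Lambda$ is sequentially weak* continuous on $L^\infty(0,b)$. Indeed, if $w_j\to w$ weak*, the products $\prod_i w_j(x_i)$ are bounded in $j$ and their integrals over rectangles converge. Hence each term of (2.1) converges, and the series is dominated.

**Lemma 2.1.** *Let $0\le x\le b$, and let $\tau_b$ be the hitting time of $b$. Under the barrier strategy,*
$$E_x[e^{-\delta\tau_b};\tau_b<\tau]=\frac{\psi(x)}{\psi(b)},\qquad J(x;g)=\frac{p\,\psi(x)}{r(b)}, \tag{2.2}$$
$$E_b\int_0^\tau e^{-\delta t}dt=\frac{\chi(b)\psi(b)}{r(b)}-T(b)-\iint_{0<s<t<b}w(s)R(s,t)w(t)\,ds\,dt. \tag{2.3}$$
*Moreover, $r(x)=\beta\psi(x)-\lambda E\psi(x-Y)$, with $\psi=0$ on $(-\infty,0)$.*

The proof is in the Appendix. For $x>b$ we have $J(x;g)=x-b+J(b;g)$.

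**Theorem 2.2.** *Let the claim distribution be arbitrary.*

*(i) For every schedule, $J(0;\tilde g)=J(0;g)$. Under the barrier strategy started at $b$, the ruin time has the same distribution for $g$ and $\tilde g$.*

*(ii) If $g$ is nonincreasing on $(0,b)$, then*
$$J(x;\tilde g)\ge J(x;g)\qquad\text{for all }x\ge0 .$$
*If $g$ is also nonconstant on $(0,b)$, the inequality is strict for $0<x<b$. It is then strict for $x\ge b$ as well, provided $P(Y<b)>0$.*

*Proof.* (i) Mark the quantities belonging to $\tilde g$ by a tilde. Reflecting the points in (2.1) gives $\tilde R(y,x)=R(b-x,b-y)$. Therefore
$$\tilde r(b)=r(b),\qquad \tilde\psi(b)=\chi(b),\qquad \tilde\chi(b)=\psi(b).$$
The last two terms of (2.3) are also unchanged by reflection. Thus (2.2) gives the first assertion. The second follows because (2.3), for all $\delta>0$, determines the law of $\tau$.

(ii) By (2.2) it suffices to show that $\tilde\psi\ge\psi$ on $[0,b]$. We begin at $b$. For $0<x_1<\dots<x_n<b$ with $n\ge1$ and gaps $\ell_0,\dots,\ell_n$, put
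$$G=\prod_{i=1}^{n-1}k(\ell_i),\qquad W=\prod_{i=1}^n w(x_i),\qquad W'=\prod_{i=1}^n w(x_i+\ell_n-\ell_0).$$
Then
$$\psi(b)=1+\sum_{n\ge1}\int k(\ell_0)\,GW,\qquad \chi(b)=1+\sum_{n\ge1}\int k(\ell_n)\,GW. \tag{2.4}$$
Exchanging $\ell_0$ and $\ell_n$ is a measure-preserving involution of the simplex. It translates every $x_i$ by $\ell_n-\ell_0$, so it fixes $G$ and exchanges $W$ with $W'$. Consequently
$$\chi(b)-\psi(b)=\frac12\sum_{n\ge1}\int G\,[k(\ell_0)-k(\ell_n)]\,(W'-W). \tag{2.5}$$
Since $k$ is nonincreasing and $w$ is nondecreasing, both differences are nonnegative when $\ell_n\ge\ell_0$ and nonpositive otherwise. Hence $\tilde\psi(b)\ge\psi(b)$.

The integrand for $n=1$ is $[k(s)-k(b-s)][w(b-s)-w(s)]$. It is positive for small $s$ if $w$ is nonconstant and $P(Y<b)>0$. This gives strictness for $x\ge b$.

Now let $0<x<b$, and let $\hat\psi$ correspond to the weight $w(x-s)$ on $(0,x)$. The inequality just proved, with $x$ in place of $b$, gives $\hat\psi(x)\ge\psi(x)$. Also $w(b-s)\ge w(x-s)$, and every term of the series for $\psi$ is increasing in the weight. Keeping only the first term, we obtain
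$$\tilde\psi(x)-\hat\psi(x)\ge\int_0^x k(s)[w(b-s)-w(x-s)]\,ds\ge\delta\Big(\int_{b-x}^b w-\int_0^x w\Big).$$
The right side is nonnegative, and it is positive if the nondecreasing function $w$ is nonconstant. ∎

**Remark 2.3.** The gain can be large. By (2.4),
$$\frac{J(b;\tilde g)}{J(b;g)}=\frac{\chi(b)}{\psi(b)}\le\frac{\beta}{k(b-)},$$
and this bound is sharp over regressive schedules. Take $w=\varepsilon$ on $(0,b-\varepsilon)$ and $w=M/\varepsilon$ on $[b-\varepsilon,b)$. As $\varepsilon\downarrow0$, we have $\chi(b)\to e^{\beta M}$ and $\psi(b)\to1+k(b-)(e^{\beta M}-1)/\beta$. Now let $M\to\infty$.

At zero surplus the two monotone orders tie. The next theorem identifies the worst order there.

**Theorem 2.4.** *Fix $\lambda$, $\delta$ and $Q$. The following are equivalent.*

*(i) The function $k=\delta+\lambda\bar Q$ is log-convex on $(0,\infty)$.*

*(ii) For every $b>0$ and every schedule $g$, $J(0;g)\ge J(0;g^\cap)$.*

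Sums of log-convex functions are log-convex. Thus (i) holds for all claims with decreasing failure rate, including all mixtures of exponentials.

*Proof.* Since $J(0;g)=p/\Lambda[w]$, the implication (i) ⇒ (ii) is Lemma A.1.

Assume (ii). Given $x,y,h>0$, take $b=x+y+h$ and $v=2-I_{(x,x+h)}$. The hump belonging to the weight $\varepsilon v$ has weight $\varepsilon(2-I_{((b-h)/2,(b+h)/2)})$. By (2.1),
$$\Lambda[\varepsilon v]=k(b)+\varepsilon\int_0^b k(s)k(b-s)v(s)\,ds+O(\varepsilon^2),$$
and likewise for the hump. Letting $\varepsilon\downarrow0$ in (ii) yields
$$\int_x^{x+h}k(s)k(b-s)\,ds\ \ge\ \int_{(b-h)/2}^{(b+h)/2}k(s)k(b-s)\,ds .$$
As $k$ is nonincreasing, it follows that $k(x)k(y)\ge k\big(\tfrac{x+y}{2}+h\big)^2$. Let $h\downarrow0$ and use right-continuity. Then $\log k$ is midpoint convex and bounded, hence convex. ∎

### 2.1 Exponential Claims

Let $\bar Q(y)=e^{-\alpha y}$ with $\alpha>0$. The function $q(x)=\lambda E\psi(x-Y)=\beta\psi(x)-r(x)$ satisfies
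$$q'=\alpha(\lambda\psi-q)=\frac\alpha\beta(\lambda r-\delta q).$$
Put $\rho=q/r\ge0$. Since $r'=\beta wr-q'$, we have almost everywhere
$$\frac{r'}r=\beta w-\frac\alpha\beta(\lambda-\delta\rho), \tag{2.6}$$
$$\rho'=\frac\alpha\beta(1+\rho)(\lambda-\delta\rho)-\beta w\rho, \tag{2.7}$$
with $\rho(0)=0$. Also $\psi/r=(1+\rho)/\beta$, so
$$J(b;g)=\frac p\beta\big(1+\rho(b)\big),\qquad \frac{\psi(x)}{\psi(b)}=\exp\Big(-\int_x^b\frac{\beta w}{1+\rho}\Big). \tag{2.8}$$

For $0<L\le b$, write $g_1\preceq_L g_2$ if
$$g_1=g_2\text{ on }[L,\infty),\qquad T_1\le T_2\text{ on }[0,L],\qquad T_1(L)=T_2(L).$$
Thus a claim-free climb under $g_2$ reaches each level below $L$ no sooner than under $g_1$, and reaches $L$ at the same time.

**Theorem 2.5.** *Let claims be exponential. If $g_1\preceq_L g_2$ and $g_1\ne g_2$, then $J(x;g_1)<J(x;g_2)$ for all $x\ge L$. In particular, for $x\ge b$, the unique minimizer of $J(x;\cdot)$ over $\mathcal R(g)$ is $g^\downarrow$, and the unique maximizer is $g^\uparrow$.*

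*Proof.* We have $T_1=T_2$ on $[L,b]$, so Lemma A.2 gives $\rho_1<\rho_2$ there. The first assertion follows from (2.2) and (2.8). The Hardy–Littlewood inequality gives $g^\downarrow\preceq_b h\preceq_b g^\uparrow$ for every $h\in\mathcal R(g)$, which proves the second. ∎

**Remark 2.6.** Unlike Theorem 2.2, this result fails for general claims. Take $b=3$, $Y\equiv2$, and $w=\varepsilon w_j$ on $(j-1,j)$ for $j=1,2,3$. By (2.1),
$$\frac p{J(b;g)}=\frac{r(b)}{\psi(b)}=\delta+\varepsilon\lambda(\beta w_2+\delta w_3)+O(\varepsilon^2).$$
For three distinct rates and small $\varepsilon$, exchanging the two upper layers worsens the regressive order and improves the progressive one.

It remains to find the best order at zero surplus. For $v>0$, let $\eta(v)$ be the positive root of
$$\alpha(1+\eta)(\lambda-\delta\eta)=\beta^2v\eta .$$
This is the positive equilibrium of (2.7) when $w\equiv v$. Let $w^\cup=1/g^\cup$, and let $\rho^\cup$ be the corresponding solution of (2.7) with $\rho^\cup(0)=0$. Let $m(x)$ be the average of $w^\cup$ over $(x,b-x)$, extended continuously to $x=b/2$.

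Define $x_*$ as the smallest solution in $[0,b/2]$ of
$$\rho^\cup(x)=\eta(m(x)),$$
and put $x_*=b/2$ if there is none. Finally, let $g^*$ equal $1/m(x_*)$ on $(x_*,b-x_*)$ and $g^\cup$ elsewhere. In words, the floor of the valley is replaced by its harmonic mean.

**Theorem 2.7.** *For exponential claims,*
$$\sup_{h\in\mathcal R(g)}J(0;h)=J(0;g^*).$$
*The supremum is attained if and only if $g^*=g^\cup$, and then only by $g^\cup$.*

*Proof. Step 1.* We show that $\Lambda$ is strictly convex. Following the viewpoint of Kingman (1972), regard $k/\beta$ as a transition probability. Let $(\xi_s)$ be a Markov chain on $\{0,1\}$ with $\xi_0=1$, which leaves $1$ at rate $\alpha\lambda/\beta$ and leaves $0$ at rate $\alpha\delta/\beta$. Then $P(\xi_s=1)=k(s)/\beta$, and
$$\Lambda[w]=\beta\,E\Big[\xi_b\exp\Big(\beta\int_0^b w(s)\xi_s\,ds\Big)\Big].$$
Indeed, expanding the exponential and using the Markov property gives (2.1). Hence $\Lambda$ is convex.

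It is strictly convex in a direction $v$ unless $\int_0^b v\xi=0$ almost surely on $\{\xi_b=1\}$. In that case, paths without jumps give $\int_0^b v=0$. Paths with two jumps then give $\int_s^t v=0$ for almost all $s<t$, so $v=0$.

*Step 2.* Let $r$ and $\rho$ belong to $w^*=1/g^*$. Differentiating (2.1) and using the symmetry of $w^*$, we find that the derivative of $\Lambda$ at $w^*$ in direction $v$ is $\int_0^b Sv$, where
$$S(x)=R(0,x)R(x,b)=r(x)r(b-x).$$
By (2.6),
$$\frac{S'(x)}{S(x)}=\frac{\alpha\delta}\beta\big(\rho(x)-\rho(b-x)\big). \tag{2.9}$$

Put $\rho_*=\rho(x_*)=\rho^\cup(x_*)$. Since $\rho^\cup(0)=0$, continuity gives $0\le\rho_*\le\eta(m(x_*))$. Also $w^*\le m(x_*)$ on $(0,b)$. So the right side of (2.7) is nonnegative at $\rho=\rho_*$, and
$$(\rho-\rho_*)'\ge c(x)(\rho-\rho_*)$$
for a bounded function $c$. It follows that $\rho\le\rho_*$ on $[0,x_*]$ and $\rho\ge\rho_*$ on $[x_*,b]$. If $x_*<b/2$, then $\rho_*=\eta(m(x_*))$, and therefore $\rho=\rho_*$ on $[x_*,b-x_*]$.

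By (2.9), the symmetric function $S$ is nonincreasing on $[0,x_*]$ and constant on $[x_*,b-x_*]$.

*Step 3.* The functions $S$ and $w^\cup$ are oppositely ordered. Hence, for $h\in\mathcal R(g)$,
$$\int_0^b S/h\ge\int_0^b Sw^\cup=\int_0^b Sw^* .$$
Convexity now gives $\Lambda[1/h]\ge\Lambda[w^*]$, strictly unless $h=g^*$. If $g^*\ne g^\cup$, averaging strictly lowers $\int_0^b w^2$, so $g^*\notin\mathcal R(g)$.

To approach the bound, replace $g^\cup$ on $(x_*,b-x_*)$ by $n$ consecutive copies of that piece, each compressed horizontally by the factor $n$. These schedules lie in $\mathcal R(g)$, and their reciprocals converge weak* to $w^*$. The continuity of $\Lambda$ completes the proof. ∎

## 3 Restricted Payment Scheme

Claims are exponential throughout this section. For $x\ge b$, let $B(x)=E_xe^{-\delta\theta}$, where $\theta$ is the first passage time below $b$ when dividends are paid at rate $u_0$. Then $0<B(x)<1$, and $B$ depends only on the schedule on $[b,\infty)$. On $\{\theta<\infty\}$, the undershoot $b-X_\theta$ is exponential with parameter $\alpha$ and independent of $\theta$.

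**Theorem 3.1.** *For exponential claims, Theorem 2.5 holds with $J_R$ in place of $J$.*

*Proof.* By (2.2), $J_R(x;g)=J_R(b;g)\psi(x)/\psi(b)$ for $x\le b$. The discounted probability of returning to $b$ after an undershoot is
$$C=\frac{E\psi(b-Y)}{\psi(b)}=\frac\beta\lambda\,\frac{\rho(b)}{1+\rho(b)}\in(0,1).$$
For $x\ge b$, the strong Markov property gives
$$J_R(x;g)=\frac{u_0}\delta\big(1-B(x)\big)+B(x)\,C\,J_R(b;g),\qquad J_R(b;g)=\frac{u_0}\delta\,\frac{1-B(b)}{1-B(b)C}.$$
These expressions are strictly increasing in $\rho(b)$. As before, $\rho_1<\rho_2$ on $[L,b]$. This proves the assertion for $x\ge b$, and (2.8) extends it to $L\le x<b$. ∎

There is a situation in which the regressive order is the right choice.

**Theorem 3.2.** *Let claims be exponential, and suppose that*
$$u_0\le\frac{\delta}{\lambda+\delta}\,\inf g. \tag{3.1}$$
*Then $g^\downarrow$ is the unique maximizer, and $g^\uparrow$ the unique minimizer, of $V_R(0;\cdot)$ over $\mathcal R(g)$.*

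*Proof. Step 1.* We show that paying at rate $u_0$ until ruin is optimal. Under this strategy let $U(x)=E_xe^{-\delta\tau}$, with $U=1$ on $(-\infty,0)$. Put $K(x)=EU(x-Y)$ and $v=1/(g-u_0)$. Conditioning on the first claim gives
$$U(x)=\int_x^\infty\lambda v(y)\exp\Big(-\beta\int_x^y v\Big)K(y)\,dy,$$
so $U'=v(\beta U-\lambda K)$ almost everywhere. The value $f=u_0(1-U)/\delta$ is bounded and Lipschitz on $[0,\infty)$. By (3.1), $f'\le u_0\lambda v/\delta\le1$. For almost every $x$ and all $u\in[0,u_0]$,
$$(g-u)f'-\beta f+\lambda Ef(x-Y)+u=-(u_0-u)(1-f')\le0 .$$
Between claims, every restricted surplus process rises at a speed bounded away from zero, so it spends no time in a null set. Dynkin's formula therefore gives $f=V_R$. The same argument applies to each member of $\mathcal R(g)$.

*Step 2.* We have $K'=\alpha(U-K)$ and $K(0)=1$. Thus $A=U/K$ satisfies
$$A'=v(\beta A-\lambda)+\alpha A(1-A).$$
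It follows that $\hat\rho(y)=(\lambda-\beta A(b-y))/\delta$ solves (2.7) with the weight $v(b-y)$. The exponential undershoot gives $A(b)=B(b)$, so $\hat\rho(0)$ is the same for all members of $\mathcal R(g)$. Finally,
$$V_R(0;g)=\frac{u_0}\delta\big(1-A(0)\big)=\frac{u_0}\beta\big(1+\hat\rho(b)\big).$$
For every $y\le b$, the integral $\int_0^y v(b-s)\,ds$ is largest for $g^\downarrow$ and smallest for $g^\uparrow$. At $y=b$ it does not depend on the order. Lemma A.2 completes the proof. ∎

## 4 Examples

### 4.1 Two Premium Rates

Let $\alpha=\lambda=1$, $\delta=0.1$, $b=4$ and $p=1.2$. Suppose that each of the rates $1.2$ and $2.85$ is charged on half of $(0,4)$. The values follow from (2.2) by solving
$$\psi'=wr,\qquad r'=\alpha\delta\psi+(\beta w-\alpha)r,\qquad \psi(0)=1,\quad r(0)=1.1 .$$
The eigenvalues are $1/4$ and $-1/3$ at the low rate, and $1/19$ and $-2/3$ at the high rate.

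| Order | Rates on the four unit layers | $J(0)$ | $J(4)$ |
|---|---|---|---|
| regressive | 2.85, 2.85, 1.2, 1.2 | 1.561 | 3.934 |
| progressive | 1.2, 1.2, 2.85, 2.85 | 1.561 | 5.661 |
| hump | 1.2, 2.85, 2.85, 1.2 | 1.459 | 4.516 |
| valley | 2.85, 1.2, 1.2, 2.85 | 1.677 | 4.880 |

On $[0,1]$ the function $\rho^\cup$ increases to about $1.10$, while $\eta(m(x))\ge\eta(1/1.2)=8/3$. Hence $x_*>1$ and $g^*=g^\cup$. The table therefore contains the extremes of both values over all of $\mathcal R(g)$. Reversing the regressive schedule raises the value at the barrier by about 44%, without changing the law of the ruin time from there.

### 4.2 Regressive Growth Model

Let $g(x)=c+ae^{-\kappa x}$ with $a,c,\kappa>0$, and let claims be exponential. Feng et al. (2011, Theorem 3.7 and Section 4.3) show that a barrier strategy at some level $b>0$ is optimal if
$$\alpha\lambda(a+c)>(a\kappa+\beta)\beta\qquad\text{and}\qquad a\kappa(\kappa-\alpha)<\alpha\delta .$$
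For that level, Theorems 2.2 and 2.5 compare the optimal value functions:
$$V(x;\tilde g)\ge J(x;\tilde g)>V(x;g)\qquad (x>0),$$
$$V(x;h)\ge J(x;h)>V(x;g)\qquad (x\ge b,\ h\in\mathcal R(g),\ h\ne g).$$
Thus every other ordering of the rates below the optimal barrier benefits a company that starts at or above it. So does the flat rate $b/T(b)$ on $(0,b)$, because the convex function $T$ lies below its chord.

Whenever a threshold strategy at a positive level is optimal for $g$, Theorem 3.1 gives the last two conclusions for $V_R$, with $b$ equal to that level.

## 5 Conclusions and Remarks

The order of the premium rates can have a large effect on the value of dividends, and the best order depends on the initial surplus. Under a fixed barrier, the regressive order is dominated by its mirror image for every claim distribution. For exponential claims and an initial surplus at or above the barrier, it is the worst of all orders.

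The comparison fixes the rates and their durations along a claim-free climb. It does not fix the expected premium collected before ruin. I have not determined the extreme orders over $\mathcal R(g)$ for $0<x<b$, or the best order for nonexponential claims. Remark 2.6 shows that the progressive order need not be best for such claims, even at $x=b$.

## Appendix

**Lemma A.1.** *If $k$ is log-convex on $(0,\infty)$, then $\Lambda[1/g]\le\Lambda[1/g^\cap]$.*

*Proof.* Regard $[0,b)$ as the circle $\mathbb T=\mathbb R/b\mathbb Z$ with arc distance $d$. Then $w^\#=1/g^\cap$ is the symmetric decreasing rearrangement of $w$ about $0$.

*Step 1.* The function $\phi=\log(\beta/k)$ is concave, nondecreasing and bounded, and $\phi(0+)=0$. Define a measure $\mu$ on $(0,\infty)$ by $\mu((\ell,\infty))=\phi'(\ell+)$. Then
$$\phi(\ell)=\int\min(\ell,s)\,\mu(ds),\qquad \int s\,\mu(ds)<\infty .$$
For $x_0=0$ and $x_1,\dots,x_n\in\mathbb T$, let $O_s$ be the set of points at distance less than $s/2$ from $\{x_0,\dots,x_n\}$. A gap of length $\ell$ contributes $\min(\ell,s)$ to $|O_s|$. Therefore (2.1) becomes
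$$\Lambda[w]=\sum_{n\ge0}\frac{\beta^{n+1}}{n!}\int_{\mathbb T^n}F\,\prod_{i=1}^n w(x_i)\,dx,\qquad F=\exp\Big(-\int|O_s|\,\mu(ds)\Big). \tag{A.1}$$

*Step 2.* Let $\sigma$ be a reflection of $\mathbb T$. Let $H$ be a closed half-circle that contains $0$ and is bounded by the fixed points of $\sigma$. The polarization $w^\sigma$ equals $\max(w,w\circ\sigma)$ on $H$ and $\min(w,w\circ\sigma)$ elsewhere. We claim that $\Lambda[w]\le\Lambda[w^\sigma]$.

Fix $z_1,\dots,z_n\in H$, and put $z_0=0$ and $\epsilon_0=1$. For $\epsilon\in\{-1,1\}^n$, let $x_i=z_i$ if $\epsilon_i=1$ and $x_i=\sigma z_i$ otherwise. Let $\mathcal C$ be the set of functions
$$\sum_{A\subseteq\{1,\dots,n\}}c_A\prod_{i\in A}\epsilon_i\qquad\text{with all }c_A\ge0 .$$
This is a closed convex cone. It is stable under products, and hence under exponentiation.

For $y\in H$ and $s>0$, let $M=\{0\le i\le n:d(y,z_i)<s/2\}$. Note that $d(y,z_i)\le d(y,\sigma z_i)$. Define $\Pi_{s,y}$ by
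$$I_{O_s}(y)+I_{O_s}(\sigma y)=2I_{\{M\ne\emptyset\}}-\Pi_{s,y}(\epsilon). \tag{A.2}$$
If $M$ is empty, neither point lies in $O_s$. If $d(y,\sigma z_i)<s/2$ for some $i$, both do. In these two cases $\Pi_{s,y}=0$.

In the remaining case, $y\in O_s$ exactly when $\epsilon_i=1$ for some $i\in M$, and $\sigma y\in O_s$ exactly when $\epsilon_i=-1$ for some $i\in M$. Then, for any fixed $j\in M$,
$$\Pi_{s,y}=I_{\{\epsilon\text{ is constant on }M\}}=\prod_{i\in M}\frac{1+\epsilon_i\epsilon_j}2 .$$
Thus $\Pi_{s,y}\in\mathcal C$ in every case.

Integrate (A.2) over $y\in H$ and against $\mu(ds)$. Both terms on the right are integrable, because the integral of $I_{\{M\neq\emptyset\}}$ is at most $(n+1)\int s\,\mu(ds)$. The first term does not depend on $\epsilon$. Hence $F$ is a positive constant times the exponential of an element of $\mathcal C$, and so $F\in\mathcal C$.

Write $w(x_i)=m_i+\epsilon_ih_i$, where $m_i=\frac12[w(z_i)+w(\sigma z_i)]$ and $h_i=\frac12[w(z_i)-w(\sigma z_i)]$. If $c_A\ge0$ are the coefficients of $F$, then
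$$\sum_\epsilon F\prod_{i=1}^n w(x_i)=2^n\sum_A c_A\prod_{i\in A}h_i\prod_{i\notin A}m_i .$$
Polarization keeps $m_i>0$ and replaces $h_i$ by $|h_i|$, so it does not decrease this sum. Integrating over $H^n$ and using (A.1) proves the claim.

*Step 3.* Divide $[0,b)$ into $2N$ equal cells, and let $w_N$ be the average of $w$ on each cell. Suppose that one cell is nearer to $0$ than another but carries a smaller value. The reflection exchanging these two cells permutes all the cells. Its polarization permutes the cell values and strictly decreases $\int w_N(x)\,d(0,x)\,dx$.

After finitely many such steps we reach a function $v_N$ with no such pair, and $\Lambda[w_N]\le\Lambda[v_N]$. On the $j$th nearest pair of cells, both $v_N$ and $w_N^\#$ take only the $(2j-1)$th and $2j$th largest cell values. Summing over $j$ gives
$$\|v_N-w_N^\#\|_1\le b\,\|w\|_\infty/N .$$
Since $w_N\to w$ in $L^1$, we have $w_N^\#\to w^\#$, and hence $v_N\to w^\#$, in $L^1$. These sequences are uniformly bounded, so they also converge weak*. The continuity of $\Lambda$ gives $\Lambda[w]\le\Lambda[w^\#]$. ∎

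**Lemma A.2.** *Let $\rho_1,\rho_2$ solve (2.7) on $[0,y]$ with bounded weights $w_1,w_2$ and the same initial value. Put $T_i(x)=\int_0^x w_i$. If $T_1\le T_2$ and $T_1\not\equiv T_2$ on $[0,y]$, and $T_1(y)=T_2(y)$, then $\rho_1(y)<\rho_2(y)$.*

*Proof.* The functions $z_i=\rho_ie^{\beta T_i}$ satisfy $z_i'=\Phi(T_i,z_i)$, where
$$\Phi(t,z)=\frac\alpha\beta\big[\lambda e^{\beta t}+(\lambda-\delta)z-\delta z^2e^{-\beta t}\big]$$
is strictly increasing in $t$. For a bounded function $c$,
$$(z_2-z_1)'=c(x)(z_2-z_1)+\big[\Phi(T_2,z_1)-\Phi(T_1,z_1)\big].$$
The bracket is nonnegative, and it is positive on some interval. Hence $z_2(y)>z_1(y)$. As $T_1(y)=T_2(y)$, the result follows. ∎

*Proof of Lemma 2.1.* For $f$ Lipschitz on $[0,b]$ and zero on $(-\infty,0)$, Fubini's theorem gives
$$\mathcal Kf(x):=\beta f(x)-\lambda Ef(x-Y)=f(0)k(x)+\int_0^x k(x-s)f'(s)\,ds .$$
Under the barrier strategy the surplus spends no time in null subsets of $[0,b)$. Dynkin's formula therefore applies, with discounted generator $gf'-\mathcal Kf$ below $b$ and $-\mathcal Kf(b)$ at $b$.

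Separating the last point in (2.1) gives
$$R(y,x)=k(x-y)+\int_y^x R(y,s)w(s)k(x-s)\,ds. \tag{A.3}$$
With $y=0$ this says that $\mathcal K\psi=r$. Since $g\psi'=r$ almost everywhere, the discounted generator sends $\psi$ to $-r(b)I_{\{b\}}$. Stopping at $\min(\tau_b,\tau)$ gives the first formula in (2.2). Stopping at $\tau$ gives the second.

Multiply (A.3) by $w(y)$ and integrate over $y\in(0,x)$ to obtain
$$\chi(x)=1+\int_0^x k(x-s)w(s)\chi(s)\,ds .$$
Thus $Z(x)=\int_0^x w\chi$ satisfies $\mathcal KZ=\chi-1$ and $gZ'=\chi$. The discounted generator sends $f=\chi(b)\psi/r(b)-Z$ to $-1$, both below $b$ and at $b$. Hence $f(x)=E_x\int_0^\tau e^{-\delta t}dt$, and taking $x=b$ gives (2.3). ∎
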